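\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal C}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\law}{law}

\title{\textbf{The condition number of Boltzmann generators\\ must grow with the number of atoms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boltzmann generator samples a molecular system by pushing a simple prior through an invertible map. Rehman and Friesecke \cite{RF} recently gave an approximation theorem for this method at a fixed number of atoms, and asked whether the map can be kept numerically well invertible in high dimension. We prove that its conditioning must deteriorate. For $N$ Lennard-Jones atoms, at any density and any temperature, the image of any log-concave prior under any map with condition number $\kappa$ has overlap at most $\exp(-cN\kappa^{-5}(1+\log\kappa)^{-3})$ with the Boltzmann distribution. At bounded $\kappa$ the effective sample size is therefore exponentially small, and an accurate generator needs $\kappa\ge N^{1/5-o(1)}$. Auxiliary variables, mixtures of subexponentially many flows, and the removal of exceptional inputs do not lift the obstruction.

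The cause is the topology of the collision set, not metastability. The proof finds order $N$ two-spheres which link the collision set, and contracts all of them at once along a random homotopy built from the Langevin dynamics of the prior.
\end{abstract}

\section{Introduction}

This paper determines whether Boltzmann generators can be both accurate and well conditioned as the number of atoms grows.

A Boltzmann generator \cite{Noe} is an invertible map $T$, usually a normalizing flow, trained so that the image $q=T_\sharp\pi$ of a simple prior $\pi$ is close to the Boltzmann distribution. The remaining error is removed by reweighting or by a Metropolis step, which works only if the two distributions overlap. The stability of evaluating $T$ and $T^{-1}$ is governed by the condition number $\kappa=\Lip(T)\Lip(T^{-1})$; see \cite{Behrmann}.

Rehman and Friesecke \cite{RF} identified atomic collisions as the source of irregularity in this problem. The Boltzmann density vanishes where two atoms meet, and they show that this excludes exact Lipschitz transport from a positive density on a bounded domain. They then regularize the potential at high energy, which changes the distribution arbitrarily little, and obtain a bi-Lipschitz Moser map. Their paper ends by asking whether a training bias towards such maps can deliver good numerical invertibility in high dimension. This leads to three questions.
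\begin{itemize}
\item \textbf{Approximate transport:} Does the obstruction due to collisions survive when a fixed error is tolerated?
\item \textbf{System size:} How does the best possible condition number depend on the number $N$ of atoms?
\item \textbf{Remedies:} Can it be kept bounded by a better prior, by auxiliary variables \cite{Huang}, by a mixture of flows \cite{Dinh}, or by ignoring rare inputs?
\end{itemize}

We answer them for Lennard-Jones systems at every density and temperature. Put
\begin{equation}\label{eq:rate}
\delta(\kappa)=\frac{c}{\kappa^5(1+\log\kappa)^3},
\end{equation}
where $c>0$ depends only on the interaction, the density and the temperature. Our main result, Theorem~\ref{thm:main}, says that for every log-concave prior and every map with condition number at most $\kappa$, the Boltzmann distribution $\rho_N$ and the generated distribution $q$ satisfy
\[
\int\min(\rho_N,q)\le e^{-N\delta(\kappa)},\qquad
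\KL(\rho_N|q)\ge N\delta(\kappa),\qquad
W_2(\rho_N,q)^2\ge N\delta(\kappa).
\]
So the answer to the first question is yes: at bounded $\kappa$ the total variation distance tends to one exponentially fast. For the second, an overlap of $1/2$ requires $\kappa\ge N^{1/5-o(1)}$. The third has a negative answer. The bounds are uniform in the prior and in the number of auxiliary variables, and a mixture needs exponentially many components. Moreover, an arbitrary map can be well conditioned only on an exponentially small part of the mass that it places correctly. In this last formulation we also show that a polynomial condition number is enough, so polynomial growth is the correct order.

Earlier lower bounds rest on other mechanisms. Cornish et al.\ \cite{Cornish} showed that bi-Lipschitz constants diverge as the error tends to zero if the supports of prior and target are not homeomorphic. That result is qualitative, and the support of $\rho_N$ is a full cube. Verine et al.\ \cite{Verine} bound the error by the mass of a single very dense or very sparse ball. Salmona et al.\ \cite{Salmona} and Tam et al.\ \cite{Tam} obtain bounds from isoperimetric and Poincar\'e inequalities, for targets with separated modes or heavy tails. The collision set has codimension three and separates nothing, so these arguments do not detect it. Abbott et al.\ \cite{Abbott} explain why a \emph{fixed} local model degrades exponentially with the volume, and stress that their argument does not cover retrained models. Our bound covers every map and every $N$ separately. In applications, liquids are reported to be particularly hard for flows \cite{Coretti}, and topological considerations have motivated discontinuous generators \cite{ArBG}. We know of no earlier rigorous lower bound for an interacting particle system which is independent of the architecture and grows with the system size.

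The idea of the proof is as follows. Turning a pair of nearby atoms about its midpoint traces out a two-sphere in configuration space, and this sphere cannot be contracted without a collision. A typical configuration has order $N$ pairs which can turn almost freely (section~\ref{sec:pairs}). A log-concave prior has no holes, and can be deformed in a way which forgets the starting point while changing the statistics very little (section~\ref{sec:homotopy}). A well-conditioned generator would carry this deformation over to configuration space and contract all the spheres. This produces more near-collisions than the Boltzmann distribution allows (sections~\ref{sec:close} and~\ref{sec:core}).

\section{Lennard-Jones systems at thermal equilibrium}

Fix an inverse temperature $\beta>0$ and a volume per atom $v>0$. Let $\Lambda=[0,\ell]^3$ with $\ell^3=vN$. The Boltzmann distribution on $\Lambda^N\subset\R^{3N}$ is
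\begin{equation}\label{eq:boltz}
\rho_N(x)=\frac1{\mathcal Z}e^{-\beta U(x)},\qquad U(x)=\sum_{i<j}\varphi_{ij}(|x_i-x_j|).
\end{equation}
We assume that the functions $\varphi_{ij}=\varphi_{ji}$ are $C^2$ on $(0,\infty)$ and that, for some constants $A,B>0$ and all $s>0$,
\begin{equation}\label{eq:pot}
\varphi_{ij}(s)\ge As^{-12}-Bs^{-6},\qquad
|\varphi_{ij}^{(k)}(s)|\le B\,(s^{-12-k}+s^{-6})\quad(k=0,1,2).
\end{equation}
This includes the Lennard-Jones potential, soft spheres, mixtures of finitely many species of either, and additional screened Coulomb terms. Throughout, $c$ and $C$ denote positive constants which depend only on $A,B,\beta,v$ and may change from line to line.

\section{Transport maps and their conditioning}

A \emph{generator} consists of a log-concave probability measure $\pi$ on $\R^m$, a Borel set $E\subset\R^m$, and a map $T:E\to\R^{3N}\times\R^{m'}$. The dimensions $m\ge1$ and $m'\ge0$ are arbitrary. Examples of $\pi$ are all Gaussians and all uniform distributions on convex bodies. The generator has \emph{condition number at most $\kappa\ge1$} if, for some $L>0$,
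\[
\frac L\kappa\,|z-z'|\le|T(z)-T(z')|\le L\,|z-z'|\qquad(z,z'\in E),
\]
where $|\cdot|$ is the Euclidean norm. Its output is the measure $q=T_\sharp(\pi|_E)$, of mass $\pi(E)$. Its target is $\rho_N\otimes\sigma$, where $\sigma$, the law of the auxiliary variables, is any probability measure on $\R^{m'}$ with finite second moment. An ordinary normalizing flow is the case $m=3N$, $m'=0$, $\pi(E)=1$. A smaller set $E$ allows us to disregard inputs on which a map behaves badly.

The \emph{overlap} $\Ov(\mu,\nu)$ of two finite measures is the mass of the largest measure below both. For probability measures it is one minus the total variation distance. We write $\KL(\nu|\mu)$ for the relative entropy, $W_2$ for the Wasserstein-2 distance, and $\|X\|_2=(\E|X|^2)^{1/2}$.

Besides the chain rule and the data processing inequality for $\KL$, we use the following known results.
\begin{enumerate}
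\item[(F1)] \textbf{Entropy inequality.} $\int h\,d\nu\le\KL(\nu|\mu)+\log\int e^h\,d\mu$ for bounded measurable $h$.
\item[(F2)] \textbf{Transport inequality} \cite{BE,OV}. If $p\propto e^{-h}$ is a probability density on a compact connected Riemannian manifold and $\mathrm{Ric}+\nabla^2h\ge\frac12$, then $W_2(p',p)^2\le4\KL(p'|p)$ for all $p'$.
\item[(F3)] \textbf{Langevin dynamics.} Let $\pi=e^{-V}$ on $\R^m$, with $V$ smooth and convex and $\nabla^2V$ bounded. The diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dW$ is reversible for $\pi$. Its semigroup $P_t$ satisfies
\[
W_2(\mu P_t,\mu)^2\le t\,\KL(\mu|\pi),\qquad
(P_th(z'))^p\le P_t(h^p)(z)\,\exp\Big(\frac{p\,|z-z'|^2}{4(p-1)t}\Big)
\]
for $\mu$ with finite second moment, bounded $h\ge0$ and $p>1$. The first inequality follows from the energy identity for the gradient flow of $\KL(\cdot|\pi)$ \cite[Section~11.2]{AGS} and Cauchy--Schwarz. The second is Wang's Harnack inequality \cite{Wang}.
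\item[(F4)] \textbf{Kirszbraun's theorem} \cite{Kirszbraun}. A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
\end{enumerate}

\section{Theoretical results}

We first establish two properties of the Boltzmann distribution and one of log-concave priors. They are combined in Theorem~\ref{thm:core}, from which the main result follows quickly.

\subsection{Close pairs are rare}\label{sec:close}

For $x\in\R^{3N}$ let $\calC_r(x)$ be the largest number of disjoint pairs $\{i,j\}$ with $|x_i-x_j|<r$. The next bound is in the spirit of Ruelle's superstability estimates \cite{Ruelle}.

\begin{proposition}[Close pairs]\label{P:close}
There is $r_0>0$, depending only on $A$ and $B$, such that for all $N$ and all $r\le r_0$,
\[
\log\int e^{\calC_r}\,d\rho_N\le CN\exp(-c\,r^{-12}).
\]
\end{proposition}

\begin{proof}[\bf Proof]
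Consider any configuration of some of the atoms, with minimal distance $s$, and an atom $i$ of a closest pair. By packing, $\sum_{j\ne i}|x_i-x_j|^{-6}\le Cs^{-6}$. So by \eqref{eq:pot} the interaction of $i$ with the other atoms is at least $\frac A2s^{-12}$, if $s\le r_0$ and $r_0$ is small.

Starting from $x$, remove such atoms one at a time until all distances are at least $r$. The set $I$ of removed atoms meets every pair at distance less than $r$. Hence $|I|\ge\calC_r(x)$, and $U(x)$ exceeds the energy of the remaining atoms by at least $\frac A2r^{-12}|I|$. If $\mathcal Z_S$ denotes the partition function in $\Lambda$ of the atoms in $S$, this gives
\begin{equation}\label{eq:removal}
\int e^{\calC_r}d\rho_N\le\sum_{I\subset\{1,\dots,N\}}\big(e^{1-\beta Ar^{-12}/2}\,|\Lambda|\big)^{|I|}\,\frac{\mathcal Z_{I^c}}{\mathcal Z}.
\end{equation}

Next we insert an atom $i\notin S$. Define $s_0$ by $\frac{4\pi}3s_0^3=\frac v2$. For any positions of the atoms in $S$, the points of $\Lambda$ at distance at least $s_0$ from all of them form a set of volume at least $|\Lambda|/2$. Averaged over this set, the interaction of $i$ with $S$ is at most
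\[
\frac{2N}{|\Lambda|}\int_{|y|\ge s_0}B\,(|y|^{-12}+|y|^{-6})\,dy\le C.
\]
Jensen's inequality gives $\mathcal Z_{S\cup\{i\}}\ge c|\Lambda|\mathcal Z_S$. So the right side of \eqref{eq:removal} is at most $(1+Ce^{-\beta Ar^{-12}/2})^N$.
\end{proof}

\subsection{Freely turning pairs are abundant}\label{sec:pairs}

A \emph{frame} $\xi$ consists of $n=n(\xi)\ge0$ disjoint pairs of atoms $(i_b,j_b)$, a midpoint $y_b$ and a length $l_b\in[1,2]$ for each pair, and the positions of all other atoms. Given orientations $\omega=(\omega_1,\dots,\omega_n)\in(S^2)^n$, it determines a configuration $x(\xi,\omega)$ by
\begin{equation}\label{eq:frame}
x_{i_b}=y_b+\tfrac12l_b\,\omega_b,\qquad x_{j_b}=y_b-\tfrac12l_b\,\omega_b.
\end{equation}
We use the same formula when $|\omega_b|<1$. The map $x(\xi,\cdot)$ is $\sqrt2$-Lipschitz.

\begin{proposition}[Freely turning pairs]\label{P:pairs}
There are $\alpha>0$ and $N_0$, depending only on $A,B,\beta,v$, such that for $N\ge N_0$ every $x\in\Lambda^N$ can be written measurably as $x(\xi,\omega)$ with the following properties. Here $p_\xi$ is the conditional law of $\omega$ given $\xi$ under $\rho_N$.
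\begin{enumerate}
\item[(i)] \textbf{Many pairs:} $\int e^{-n}\,d\rho_N\le e^{-2\alpha N}$.
\item[(ii)] \textbf{All directions are likely:} under $p_\xi$, the law of $\omega_b$ given the other orientations has density at least $\frac12$ with respect to the uniform probability on $S^2$.
\item[(iii)] \textbf{Transport inequality:} $W_2(p',p_\xi)^2\le4\KL(p'|p_\xi)$ for every law $p'$ on $(S^2)^n$.
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof]
\emph{Definition of the frame.} We will choose a constant $K_0$, then $R\ge16$, and finally $N_0$, so large that in particular $\ell\ge R$. Divide $\Lambda$ into equal cubes of side between $R$ and $2R$, indexed by points $Q$ of $\mathbb Z^3$. Let $k_Q$ be the number of atoms in cube $Q$, and put
\[
\mathcal K_Q=\sum_{Q'}k_{Q'}\,(1+|Q-Q'|)^{-6}.
\]
Call $Q$ \emph{eligible} if $k_Q\ge2$ and $\mathcal K_Q\le K_0R^3$. Call it \emph{marked} if, in addition, the ball of radius $R/4$ about its centre contains exactly two atoms, their distance lies in $[1,2]$, and their midpoint is within distance $1$ of the centre. The pairs of the frame are these pairs, one for each marked cube, ordered so that $i_b<j_b$.

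Turning the pairs changes neither the numbers $k_Q$ nor the set of marked cubes, so it does not change the frame. The Jacobian of \eqref{eq:frame} is independent of $\omega$. Hence $p_\xi$ has density proportional to $e^{-\beta U(x(\xi,\omega))}$ on all of $(S^2)^n$.

\emph{Proof of {\rm(ii)} and {\rm(iii)}.} The interaction within a pair does not depend on $\omega$. An atom of the pair in $Q$ is within distance $2$ of the centre. So its distance from any atom of a cube $Q'$, other than its partner, is at least $\max\{1,cR(1+|Q-Q'|)\}$. This includes the case $Q'=Q$. By \eqref{eq:pot}, the absolute values of all these interactions and of their first two derivatives sum to at most $CR^{-6}\mathcal K_Q\le CK_0R^{-3}$.

It follows that the oscillation of $\beta U$ in a single $\omega_b$ is at most $CK_0R^{-3}$. The same bound holds for the block row sums, and hence the operator norm, of the Hessian of $\beta U$ on $(S^2)^n$. Choose $R$ so that these bounds are at most $\frac12$, and also $R^3\ge4v$. Then (ii) holds since $e^{-1/2}>\frac12$. Property (iii) follows from (F2), since $(S^2)^n$ has Ricci curvature $1$.

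\emph{Many cubes are eligible.} By Proposition~\ref{P:close} and Markov's inequality there is a constant $r_1>0$ such that $\calC_{r_1}\le N/8$ with probability at least $1-e^{-N/16}$. On this event, deleting a maximal family of disjoint close pairs leaves a set $S$ of at least $3N/4$ atoms with mutual distances at least $r_1$. Each cube contains at most $C_1R^3$ of them, and $\sum_Q\mathcal K_Q\le C_2N$, with $C_1,C_2$ independent of $R$.

Set $K_0=4C_1C_2$. Then at most $N/4$ atoms of $S$ lie in cubes with $\mathcal K_Q>K_0R^3$. There are at most $vN/R^3\le N/4$ cubes, so at most $N/4$ atoms are alone in their cube. Thus at least $N/4$ atoms lie in eligible cubes. Since $k_Q\le\mathcal K_Q$, at least $N/(4K_0R^3)$ cubes are eligible.

\emph{Many cubes are marked.} Condition on the assignment of atoms to cubes, which determines the eligible cubes. For an eligible $Q$, condition also on the positions of all atoms outside $Q$, and let $U_Q$ be the sum of the interactions involving atoms of $Q$. By \eqref{eq:pot}, $\varphi_{ij}(s)\ge-C(1+s)^{-6}$. As $\mathcal K_Q\le K_0R^3$ and $R$ is now fixed, $U_Q\ge-C$.

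Now place two of the atoms of $Q$ as required for marking. Place the others, of which there are at most $K_0R^3$, between the spheres of radii $R/4$ and $R/3$ about the centre, with mutual distances at least a small constant. Such configurations fill a fraction at least $c$ of the available volume, and $U_Q\le C$ on them. So $Q$ is marked with conditional probability at least some constant $p_0>0$, whatever happens in the other cubes. Therefore
\[
\int e^{-n}d\rho_N\le e^{-N/16}+(1-p_0/2)^{N/(4K_0R^3)},
\]
which gives (i) for small $\alpha$ and large $N_0$.
\end{proof}

\subsection{A random homotopy of the latent space}\label{sec:homotopy}

For a standard Gaussian prior, the rotation $z\mapsto z\cos\theta+G\sin\theta$ with an independent Gaussian $G$ is smooth in $\theta$, preserves the prior, and has Gaussian velocity. This is the device of Maurey and Pisier \cite{Pisier}. We need a substitute for general log-concave priors. We obtain it by varying the Brownian scaling of the Langevin equation while keeping the noise fixed.

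Let $\pi=e^{-V}$ be as in (F3), and let $W$ be a Brownian motion in $\R^m$. For $\theta\ge0$ and $z\in\R^m$ define
\begin{equation}\label{eq:H}
H_\theta(z)=Y_1,\qquad\text{where}\quad Y_s=z-\theta^2\int_0^s\nabla V(Y_u)\,du+\sqrt2\,\theta\,W_s\quad(0\le s\le1).
\end{equation}
Then $H_0$ is the identity, and $H_\theta(z)$ has law $P_{\theta^2}(z,\cdot)$.

\begin{proposition}[Random homotopy]\label{P:H}
Let $\lambda\ge1$. Let $Z$ be independent of $W$, with law $\mu$ of finite second moment.
\begin{enumerate}
\item[(i)] \textbf{Contraction:} each $H_\theta$ is $1$-Lipschitz.
\item[(ii)] \textbf{Near invariance:} $W_2(\law H_\theta(Z),\mu)^2\le\theta^2\KL(\mu|\pi)$.
\item[(iii)] \textbf{Forgetting the start:} if $\lambda|z-z'|^2\le4\theta^2$, then for every Borel set $S$,
\[
\Prob(H_\theta(z')\in S)\le e^2\,\Prob(H_\theta(z)\in S)+e^{1-\lambda}.
\]
\item[(iv)] \textbf{Few jumps:} let $f=(f_1,\dots,f_N):\R^m\to(\R^3)^N$ be $1$-Lipschitz, $r>0$ and $\eta=r/(8\sqrt\lambda)$. Then
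\[
\E\,\#\{i:|f_i(H_{\theta+\eta}(Z))-f_i(H_\theta(Z))|\ge r\}\le\KL(\mu|\pi)+CNe^{-\lambda}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof]
Property (i) holds because $\nabla V$ is monotone, and (ii) is part of (F3). For (iii) write $a=\Prob(H_\theta(z)\in S)$. The Harnack inequality with $p=1+1/\lambda$ gives $\Prob(H_\theta(z')\in S)\le e\,a^{\lambda/(\lambda+1)}$. This is at most $e^2a$ if $a\ge e^{-\lambda-1}$, and at most $e^{1-\lambda}$ otherwise.

For (iv), suppose first that $\mu=\pi$. For each path of $W$, equation \eqref{eq:H} is an ordinary differential equation for $Y-\sqrt2\theta W$, so $Y$ is $C^1$ in $\theta$. Differentiating and using variation of constants, we get
\[
\partial_\theta Y_1=\int_0^1J_s\,dM_s,\qquad M_s=\sqrt2\,W_s-2\theta\int_0^s\nabla V(Y_u)\,du.
\]
Here $J$ solves $\dot J_s=\theta^2J_s\nabla^2V(Y_s)$ with $J_1=I$, and the integral is a Riemann--Stieltjes integral because $J$ is $C^1$ in $s$. Convexity of $V$ gives $\|J_s\|\le1$.

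Fix $\theta>0$ and reverse time, as in the decomposition of Lyons and Zheng \cite{LZ}. The process $\hat Y_s=Y_{1-s}$ has the same law as $Y$. So
\[
\hat W_s=\frac1{\sqrt2\,\theta}\Big(\hat Y_s-\hat Y_0+\theta^2\int_0^s\nabla V(\hat Y_u)\,du\Big)
\]
is a Brownian motion in the filtration of $\hat Y$. Inserting \eqref{eq:H} shows that $M_1-M_{1-s}=-\sqrt2\,\hat W_s$. Since $\hat Y_0=Y_1$ has a density, $f$ is almost surely differentiable there, and
\[
\partial_\theta f(H_\theta(Z))=\int_0^1\Gamma_s\,d\hat W_s,\qquad\Gamma_s=-\sqrt2\,Df(\hat Y_0)\,J_{1-s}.
\]
The process $\Gamma$ is adapted to $\hat Y$ and has finite variation, so this is also an It\^o integral. Moreover $\Gamma_s\Gamma_s^T\le2I$.

Such an integral is dominated by a Gaussian in the convex order (cf.\ \cite{Hajek}). Indeed, add $\int_0^1(2I-\Gamma_s\Gamma_s^T)^{1/2}dW'_s$, with an independent Brownian motion $W'$ in $\R^{3N}$. The added term has mean zero given $\hat Y$. By L\'evy's characterization the sum has the law of $\sqrt2\,G$, with $G=(G_1,\dots,G_N)$ standard Gaussian in $(\R^3)^N$.

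The increment $\Delta=f(H_{\theta+\eta}(Z))-f(H_\theta(Z))$ is $\eta$ times an average of such derivatives. Two applications of Jensen's inequality therefore give $\E\,\Xi(\Delta)\le\E\,\Xi(\sqrt2\eta G)$ for every convex $\Xi\ge0$. Take $\Xi(y)=\exp\sum_i\psi(y_i)$ with $\psi(y_i)=(2|y_i|/r-1)_+$. Since $\psi(\sqrt2\eta G_1)=(|G_1|/\sqrt{8\lambda}-1)_+$, Cauchy--Schwarz gives
\[
\E\,e^{\psi(\sqrt2\eta G_1)}\le1+C\,\Prob(|G_1|^2>8\lambda)^{1/2}\le1+Ce^{-\lambda}.
\]
As $\psi(y_i)\ge1$ for $|y_i|\ge r$, we conclude that $\log\E\exp\#\{i:|\Delta_i|\ge r\}\le CNe^{-\lambda}$ when $\mu=\pi$. For general $\mu$, (iv) follows by applying (F1) to the law of $(Z,W)$.
\end{proof}

\subsection{A lower bound for Lipschitz encoders and decoders}\label{sec:core}

The following estimate is the heart of the paper. It does not require exact invertibility.

\begin{theorem}[Extensive lower bound]\label{thm:core}
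Let $N\ge N_0$ and $\kappa\ge1$. Let $\pi$ be a log-concave probability measure on $\R^m$, and $\sigma$ a probability measure on $\R^{m'}$ with finite second moment. Let $f:\R^m\to\R^{3N}$ be $1$-Lipschitz and $g:\R^{3N}\times\R^{m'}\to\R^m$ be $\kappa$-Lipschitz. Then every random vector $(X,\zeta,Z)$ in $\R^{3N}\times\R^{m'}\times\R^m$ satisfies
\begin{equation}\label{eq:core}
\begin{aligned}
&\KL(\law(X,\zeta)\,|\,\rho_N\otimes\sigma)+\KL(\law Z\,|\,\pi)\\
&\qquad+\|f(Z)-X\|_2^2+\kappa^{-2}\|g(X,\zeta)-Z\|_2^2\ \ge\ \frac{cN}{\kappa^5(1+\log\kappa)^3}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof]
Add an independent centred Gaussian of covariance $\eps^2I$ to $Z$, and convolve $\pi$ with the same Gaussian. The entropy terms do not increase, and the quadratic terms converge as $\eps\to0$. The new prior is $e^{-V}$ with $V$ smooth and $0\le\nabla^2V\le\eps^{-2}I$. So we may assume that $\pi$ is as in (F3).

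Write the left side of \eqref{eq:core} as $hN$. We may assume $h\le\alpha$. In particular, $Z$ has finite second moment.

\emph{Step 1: resampling the orientations.} We convert entropy into a coupling, following the idea of Marton \cite{Marton}. Write $X=x(\xi,\omega)$ as in Proposition~\ref{P:pairs}. By (F1) and Proposition~\ref{P:pairs}(i),
\begin{equation}\label{eq:n}
\E\,n(\xi)\ge2\alpha N-hN\ge\alpha N.
\end{equation}
By the chain rule, $\E\,\KL(\law(\omega\,|\,\xi,\zeta)\,|\,p_\xi)\le hN$. Given $(\xi,\zeta)$, let $\bar\omega$ have law $p_\xi$ and be optimally coupled to $\omega$. Put $\bar X=x(\xi,\bar\omega)$ and $\bar Z=g(\bar X,\zeta)$. Proposition~\ref{P:pairs}(iii) gives
\begin{equation}\label{eq:bar}
\|\bar X-X\|_2\le\sqrt{8hN},\qquad\|\bar Z-Z\|_2\le(\sqrt8+1)\kappa\sqrt{hN}\le4\kappa\sqrt{hN}.
\end{equation}

\emph{Step 2: the deformation.} Let $\lambda\ge1$, to be chosen at the end. Put $r=c_1\lambda^{-1/12}$. By Proposition~\ref{P:close} we can fix $c_1\le\min\{1,r_0/5\}$ so that, for all $\lambda\ge1$,
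\begin{equation}\label{eq:r}
\log\int e^{\calC_{5r}}d\rho_N\le Ne^{-\lambda}.
\end{equation}
Put
\[
\eta=\frac r{8\sqrt\lambda},\qquad K=\Big\lceil\frac{16\kappa\lambda}r\Big\rceil,\qquad\Theta=K\eta\in[2\kappa\sqrt\lambda,\,3\kappa\sqrt\lambda].
\]
Take $H$ from \eqref{eq:H}, independent of all the variables above. Define random maps of $\R^{3N}$ by
\[
\Psi_{-1}(x)=x,\qquad\Psi_k(x)=f\big(H_{k\eta}(g(x,\zeta))\big)\quad(0\le k\le K).
\]
Each of them is $\kappa$-Lipschitz.

For a pair $b$ of the frame write $D_bx=x_{i_b}-x_{j_b}$. The pairs are disjoint, so
\begin{equation}\label{eq:bessel}
\sum_b|D_bx|^2\le2|x|^2\qquad(x\in\R^{3N}).
\end{equation}
For $0\le k\le K$, say that $b$ is \emph{bad at step $k$} if
\[
|D_b\Psi_k(\bar X)|<4r\qquad\text{or}\qquad|D_b\Psi_k(\bar X)-D_b\Psi_{k-1}(\bar X)|\ge3r.
\]
Let $\mathcal B_k$ be the number of pairs which are bad at step $k$.

\emph{Step 3: few pairs are bad.} We claim that
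\begin{equation}\label{eq:few}
\E\,\mathcal B_k\le CN\big(\kappa^2\lambda\,r^{-2}h+e^{-\lambda}\big)\qquad(0\le k\le K).
\end{equation}
By Proposition~\ref{P:H}(ii) and gluing of couplings, there is a copy $(Z',X')$ of $(Z,X)$, on an enlarged probability space, with $\|H_{k\eta}(Z)-Z'\|_2\le\Theta\sqrt{hN}$. With \eqref{eq:bar} this gives
\[
\|\Psi_k(\bar X)-X'\|_2\le\|\bar Z-Z\|_2+\|H_{k\eta}(Z)-Z'\|_2+\|f(Z')-X'\|_2\le4\Theta\sqrt{hN}.
\]
If $|D_b\Psi_k(\bar X)|<4r$, then $|D_bX'|<5r$ or $|D_b(\Psi_k(\bar X)-X')|\ge r$. The first alternative holds for at most $\calC_{5r}(X')$ pairs, and $\E\,\calC_{5r}(X')\le hN+Ne^{-\lambda}$ by (F1) and \eqref{eq:r}. By \eqref{eq:bessel}, the expected number of pairs satisfying the second is at most $32\Theta^2r^{-2}hN$.

To count the jumps, write $\Psi_k(\bar X)-\Psi_{k-1}(\bar X)=\Delta+\Delta'$, where
\[
\Delta=f(H_{k\eta}(Z))-f(H_{(k-1)\eta}(Z))\ \text{ for }k\ge1,\qquad\Delta=0\ \text{ for }k=0.
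\]
For $k\ge1$ we have $|\Delta'|\le2|\bar Z-Z|$, and for $k=0$ we have $\Delta'=f(\bar Z)-\bar X$. In both cases \eqref{eq:bar} yields $\|\Delta'\|_2\le8\kappa\sqrt{hN}$. If $|D_b(\Delta+\Delta')|\ge3r$, then one of $|\Delta_{i_b}|$, $|\Delta_{j_b}|$, $|D_b\Delta'|$ is at least $r$. By Proposition~\ref{P:H}(iv) and \eqref{eq:bessel}, the expected number of such pairs is at most $hN+CNe^{-\lambda}+128\kappa^2r^{-2}hN$. This proves \eqref{eq:few}.

\emph{Step 4: every sphere must meet the collision set.} Condition on $\xi$ throughout this step, and fix $b\le n(\xi)$. For $u$ in the closed unit ball of $\R^3$, let $\bar X^u$ be the configuration obtained from $\bar X$ by replacing $\bar\omega_b$ with $u$. Put
\[
w_k(u)=D_b\Psi_k(\bar X^u)\in\R^3\qquad(-1\le k\le K).
\]
The maps $w_k$ are $2\kappa$-Lipschitz, they do not depend on $\bar\omega_b$, and $w_{-1}(u)=l_bu$. At least one of the following events occurs:
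\begin{enumerate}
\item[(I)] for some $0\le k\le K$ and $u\in S^2$, the segment from $w_{k-1}(u)$ to $w_k(u)$ contains $0$;
\item[(II)] $w_K$ has a zero in the closed unit ball.
\end{enumerate}
Otherwise, linear interpolation between successive $w_k$, followed by shrinking the sphere inside the ball, would deform $w_{-1}|_{S^2}$ to a constant within $\R^3\setminus\{0\}$. This is impossible, since $w_{-1}|_{S^2}$ has degree one about the origin.

Suppose (I) occurs at $(k,u)$. Then $|w_k(u)|\le|w_k(u)-w_{k-1}(u)|$. Hence
\[
|w_k(u')|\le|w_k(u')-w_{k-1}(u')|+r\qquad\text{whenever }|u'-u|\le r/(6\kappa).
\]
So $b$ is bad at step $k$ if $\bar\omega_b$ lies in this spherical cap, whose normalized area is $r^2/(144\kappa^2)$. Given $\xi$, the vector $\bar\omega$ has law $p_\xi$ and is independent of $(\zeta,H)$. We condition on $\zeta$, $H$ and the other orientations and use Proposition~\ref{P:pairs}(ii), which gives
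\begin{equation}\label{eq:I}
\Prob(\mathrm I\,|\,\xi)\le288\,(\kappa/r)^2\sum_{k=0}^K\Prob(b\text{ is bad at step }k\,|\,\xi).
\end{equation}

Suppose (II) occurs. Fix an $(r/\kappa)$-net of the unit ball with at most $(3\kappa/r)^3$ points. At some net point $u$ we have $|w_K(u)|\le2r$. For every net point, $|g(\bar X^u,\zeta)-\bar Z|\le2\sqrt2\,\kappa$, and $8\kappa^2\lambda\le4\Theta^2$. So, conditionally on $(\zeta,\bar\omega)$, we can apply Proposition~\ref{P:H}(iii) with $\theta=\Theta$ and $S=\{z:|D_bf(z)|<4r\}$. This gives
\begin{equation}\label{eq:II}
\Prob(\mathrm{II}\,|\,\xi)\le27\,(\kappa/r)^3\Big(e^2\,\Prob(b\text{ is bad at step }K\,|\,\xi)+e^{1-\lambda}\Big).
\end{equation}

\emph{Step 5: conclusion.} The right sides of \eqref{eq:I} and \eqref{eq:II} add up to at least $1$. Sum over $b$, average over $\xi$, and use \eqref{eq:n}, \eqref{eq:few} and $K+1\le C\kappa\lambda/r$. We obtain
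\[
\alpha\le C\,(\kappa/r)^3\lambda\,\big(\kappa^2\lambda\,r^{-2}h+e^{-\lambda}\big)\le C\kappa^5\lambda^3h+C\kappa^3\lambda^{5/4}e^{-\lambda}.
\]
Choose $\lambda=C_3(1+\log\kappa)$, with $C_3$ so large that the last term is at most $\alpha/2$ for all $\kappa\ge1$. Then $h\ge c\,\kappa^{-5}(1+\log\kappa)^{-3}$.
\end{proof}

\subsection{A polynomial upper bound}

To see that the lower bound has the right form, we estimate the conditioning of the Knothe--Rosenblatt map to a discretized target. This map is the idealized form of the binned autoregressive samplers of \cite{ArBG}. Rounding to a grid is also the basis of the construction in \cite{Koehler}.

\begin{proposition}[Polynomial conditioning suffices]\label{P:upper}
For $N\ge2$ and $0<\eps\le\frac12$ there is a generator with $m'=0$, with $\Ov(q,\rho_N)\ge1-\eps$, and with condition number at most $CN^{15}\eps^{-5}$.
\end{proposition}

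\begin{proof}[\bf Proof]
Let $d=3N$, and let $s_{\min}$ be the minimal interatomic distance. Proposition~\ref{P:close} implies $\rho_N(s_{\min}<r)\le CNe^{-cr^{-12}}$ for $r\le r_0$, so $\int s_{\min}^{-13}d\rho_N\le CN$. By \eqref{eq:pot}, $\sum_{k=1}^d\int_{\Lambda^N}|\partial_k\rho_N|\le CN^3$. Divide each coordinate range into $J=\lceil CN^4/\eps\rceil$ equal bins, and let $\tilde\rho$ be the average of $\rho_N$ over each of the $J^d$ cells. The one-dimensional Poincar\'e inequality, applied in each coordinate, gives $\|\tilde\rho-\rho_N\|_{L^1}\le CN^3\ell/J\le\eps$.

Let $\pi$ be uniform on $[0,1]^d$, and define $T$ one coordinate at a time. Given the bins of the first $k-1$ outputs, split $[0,1]$ into $J$ intervals whose lengths are the conditional probabilities of the bins for the $k$-th coordinate. Map each interval affinely onto its bin. Then $T_\sharp\pi=\tilde\rho$. Let $E$ be the set of $z$ for which each $z_k$ has distance at least $\tau=\eps/(4dJ)$ from the endpoints of its interval. Then $\pi(E)\ge1-\eps/2$, so the overlap is at least $1-\eps$.

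If $z,z'\in E$ are mapped to the same cell, $T$ acts on both by one diagonal affine map, with slopes between $\ell/J$ and $\ell/(2\tau J)$. Otherwise, the first coordinate in which their bins differ shows that
\[
2\tau\le|z-z'|\le\sqrt d,\qquad2\tau\ell/J\le|T(z)-T(z')|\le\ell\sqrt d.
\]
So the condition number on $E$ is at most $dJ/(4\tau^2)=4d^3J^3\eps^{-2}$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Accuracy versus conditioning of Boltzmann generators]\label{thm:main}
For all $A,B,\beta,v>0$ there are $c,C>0$ and $N_0$ such that the following holds for every $N\ge N_0$ and every Boltzmann distribution \eqref{eq:boltz} satisfying \eqref{eq:pot}, with $\delta(\kappa)$ as in \eqref{eq:rate}.
\\[1mm]
{\rm a)} Every generator with condition number at most $\kappa$ satisfies
\[
\Ov(q,\rho_N\otimes\sigma)\le e^{-N\delta(\kappa)}.
\]
{\rm b)} If moreover $\pi(E)=1$, then each of $\KL(\rho_N\otimes\sigma\,|\,q)$, $\KL(q\,|\,\rho_N\otimes\sigma)$ and $W_2(q,\rho_N\otimes\sigma)^2$ is at least $N\delta(\kappa)$.
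\\[1mm]
{\rm c)} For $0<\eps\le\frac12$, let $\kappa_N(\eps)$ be the infimum of the condition numbers of generators whose overlap with their target is at least $1-\eps$. Then
\[
c\,\frac{(N/\eps)^{1/5}}{\log(N/\eps)}\le\kappa_N(\eps)\le C\,N^{15}\eps^{-5}.
\]
\end{theorem}

\begin{proof}[\bf Proof]
Rescaling the latent space preserves log-concavity, so we may assume that $T$ is $1$-Lipschitz and $T^{-1}$ is $\kappa$-Lipschitz. Using (F4), extend the first $3N$ components of $T$ to a map $f$, and extend $T^{-1}$ to a map $g$, as in Theorem~\ref{thm:core}. Take the constant in \eqref{eq:rate} to be at most half of that in \eqref{eq:core}.

For a), let $a>0$ be the overlap. Let $(X,\zeta)$ have as its law the largest measure below $q$ and $\rho_N\otimes\sigma$, divided by $a$, and put $Z=T^{-1}(X,\zeta)$. The quadratic terms in \eqref{eq:core} vanish. Both relative densities are at most $1/a$, so $2\log(1/a)\ge2N\delta(\kappa)$.

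For the entropy bounds in b) we may assume that the entropy in question is finite. Take $(X,\zeta)$ with law $\rho_N\otimes\sigma$, respectively $q$, and again $Z=T^{-1}(X,\zeta)$. The left side of \eqref{eq:core} then equals that entropy. For the Wasserstein bound take $Z\sim\pi$ and $(X,\zeta)\sim\rho_N\otimes\sigma$, with $T(Z)$ optimally coupled to $(X,\zeta)$. The entropy terms vanish, and each quadratic term is at most $W_2(q,\rho_N\otimes\sigma)^2$.

For c), part a) gives $N\delta(\kappa)\le-\log(1-\eps)\le2\eps$, which implies the lower bound. The upper bound is Proposition~\ref{P:upper}.
\end{proof}

\begin{corollary}[Consequences for sampling]\label{cor}
Let $N\ge N_0$, and take $m'=0$ for simplicity.
\\[1mm]
{\rm a)} Suppose $\pi(E)=1$ and the condition number is at most $\kappa$. Then the relative effective sample size $\big(\int(d\rho_N/dq)^2dq\big)^{-1}$ and the equilibrium acceptance rate of the Metropolis sampler with independent proposals from $q$ are both at most $e^{-N\delta(\kappa)}$.
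\\[1mm]
{\rm b)} A mixture of $M$ generators, each with condition number at most $\kappa$, has overlap at most $Me^{-N\delta(\kappa)}$ with $\rho_N$.
\\[1mm]
{\rm c)} Let $T$ be any measurable map with $T_\sharp\pi=\rho_N$, where $\pi$ is log-concave. If $T$ has condition number at most $\kappa$ on a Borel set $E$, then $\pi(E)\le e^{-N\delta(\kappa)}$.
\\[1mm]
{\rm d)} Let $T$ be the time-one map of a Lipschitz vector field $v_t$, let $\pi$ be log-concave, and suppose $\Ov(T_\sharp\pi,\rho_N)\ge\frac12$. Then $\int_0^1\Lip(v_t)\,dt\ge(\frac1{10}-o(1))\log N$.
\end{corollary}

\begin{proof}[\bf Proof]
By Jensen's inequality the effective sample size is at most $e^{-\KL(\rho_N|q)}$; it is understood to be zero unless $\rho_N\ll q$. In terms of densities with respect to a common dominating measure, the acceptance rate is
\[
\iint\min\{\rho_N(x)q(y),\,\rho_N(y)q(x)\}\le\int\min\{\rho_N(x),q(x)\}.
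\]
This proves a). Part b) follows from $\min\{\rho_N,\sum_jt_jq_j\}\le\sum_j\min\{\rho_N,q_j\}$ for weights $t_j\in[0,1]$. In c), $T_\sharp(\pi|_E)\le\rho_N$, so the overlap equals $\pi(E)$. For d), Gronwall's inequality bounds the condition number by $\exp(2\int_0^1\Lip(v_t)\,dt)$.
\end{proof}

\section{Discussion and Conclusions}

The irregularity found in \cite{RF} is not an artefact of demanding exact transport. Regularizing the potential restores a bi-Lipschitz map for each $N$. But if the prior is log-concave and the overlap with the true distribution stays bounded below, the condition number of that map grows like a power of $N$. This applies to the Moser map and to any other. Hence no training bias achieves numerical invertibility uniformly in $N$. Since the proof needs no energy barriers, the conclusion holds even for a hot dilute gas.

The result has limits. Polynomial growth does not rule out useful generators for moderate $N$, and our constant $c$ is far too small to make numerical predictions. We have not determined the optimal exponent. Opening a hole of unit radius from a ball of radius $1/\kappa$ misplaces mass of order $\kappa^{-3}$, which suggests heuristically that the true rate in a dilute gas is $\kappa^{-3}$, up to logarithms. Proposition~\ref{P:upper} controls the conditioning on a set of probability at least $1-\eps$ only, and says nothing about network size. We have not treated bonded terms, unscreened Coulomb forces or periodic boundary conditions.

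Finally, our atoms are labelled. For a permutation-invariant $q$ the overlap is unchanged by forgetting the labels, so the bound applies either way. A generator which produces one labelling only, as is usual for crystals, corresponds after symmetrization to a mixture of $N!$ flows, and this is beyond the reach of Corollary~\ref{cor}\,b). Whether breaking the symmetry in this way can give well-conditioned generators for fluids is an open question.

\end{document}
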